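# A Sharp von Neumann–Nash Theorem for Games under Bilinear Perturbations and Bounded Payoff Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the games with continuous payoffs and compact finite-dimensional strategy sets that have a pure Nash equilibrium after every addition of linear and bilinear terms to the payoffs. If no player has more dimensions than all the others together, the classical convexity and concavity hypotheses are necessary. Otherwise the exact condition is strictly weaker. For the largest player, it requires convexity only of those best-reply sets, under linear perturbations, whose dimension is at most the total dimension of the opponents. We also characterize the compact uncertainty sets for which the robust von Neumann minimax theorem holds for every nominal payoff, when the strategy sets are compact and that of the minimizer is convex. Explicit criteria follow for matrix and semidefinite games under convex uncertainty, and for spectral or Frobenius norm uncertainty on centred ellipsoids.

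**Key words.** Minimax theorems, robust von Neumann minimax theorem, pure Nash equilibrium, bilinear perturbations, hidden convexity.

## 1 Introduction

In its convex–concave form, the minimax theorem of von Neumann [21, 23] gives

$$\min_{x\in A}\max_{y\in B}f(x,y)=\max_{y\in B}\min_{x\in A}f(x,y)$$

when $A\subseteq\mathbb R^n$ and $B\subseteq\mathbb R^m$ are compact and convex and $f$ is continuous, convex in $x$ and concave in $y$. Its $N$-person counterpart is Nash's theorem for concave games [7, 18].

Payoff uncertainty destroys concavity. Jeyakumar, Lee and Li [13] studied the robust minimax equality

$$\min_{x\in A}\max_{y\in B}\max_{\Delta\in\mathcal U}\{b(x,y)+x^T\Delta y\}=\max_{\Delta\in\mathcal U}\max_{y\in B}\min_{x\in A}\{b(x,y)+x^T\Delta y\},\tag{1.1}$$

a form of the principle "primal worst equals dual best" [3]. Here $\mathcal U$ is a compact set of matrices and

$$b(x,y)=x^TMy+a^Tx+c^Ty\tag{1.2}$$

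is the nominal payoff. For fixed $M$ and $c=0$, they showed that (1.1) holds for all $a$ exactly when the payoff is concave-like in $(y,\Delta)$ in the sense of Ky Fan [9]. They then found four classes of uncertainty in matrix games for which (1.1) holds whatever the nominal matrix.

One would like to know all such uncertainty sets. The worst-case payoff is convex in $y$ rather than concave, so this leads to a more basic question: *which games keep an equilibrium when an arbitrary bilinear game is added to them?*

We answer both questions. Call a function *$k$-concave* if, after the addition of any linear function, its set of maximizers is either convex or of affine dimension greater than $k$. All strategy sets below are compact and finite-dimensional, and all payoffs are continuous.

Our main result, Theorem 2.3, answers the basic question for $N$ players with no convexity assumed. If no player has more dimensions than the others together, it is a converse of Nash's theorem: the game must be concave. If one player has more, and the others have $k$ dimensions in total, concavity of that player's payoff is replaced by $k$-concavity. The other strategy sets must be convex, but the other payoffs are constrained only at that player's low-dimensional replies. The sufficiency part is an existence theorem that allows best-reply sets to be spheres.

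For zero-sum games with $A$ convex and $f$ convex in $x$, the answer is short (Theorem 2.4): *the minimax equality holds for $f+b$, for every $b$, if and only if each $f(x,\cdot)$ is $(\dim A)$-concave.* In Section 3 we characterize the validity of (1.1) for all $b$, with $A$ convex and with $B$ and $\mathcal U$ arbitrary compact sets, and we work out several classes.

The closest converse results known to us are those of Joó [14] and Forgó and Joó [10]. They deduce concavity from solvability under all partially concave perturbations. With bilinear perturbations the answer is different and depends on the dimensions. For characterizations of the minimax equality in a single game see [11], and for robust duality under linear perturbations see [8]. The classical existence theorems [7, 21] need convex or contractible best-reply sets. In [6], hidden convexity is derived from continuous selections of maximizers. Our argument runs the other way, from hidden convexity to fixed points.

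## 2 Equilibrium and Minimax Theorems under Bilinear Perturbations

This section gives a condition for the existence of an equilibrium and then shows that it is necessary for existence under all bilinear perturbations.

We first set up notation. Compact sets are assumed nonempty, $\|\cdot\|$ is the Euclidean norm and $I=[0,1]$. We write $\operatorname{co}S$ and $\operatorname{aff}S$ for the convex and affine hulls of $S$, and $\dim S$ always means the dimension of $\operatorname{aff}S$. Spaces of continuous maps carry the supremum norm.

Let $Y\subseteq\mathbb R^m$ be compact and let $\varphi:Y\to\mathbb R$ be continuous. The *reply sets* of $\varphi$ are

$$R(\varphi,c)=\operatorname*{argmax}_{y\in Y}\{\varphi(y)+c^Ty\},\qquad c\in\mathbb R^m.$$

Thus $\varphi$ is $k$-concave if every reply set of dimension at most $k$ is convex.

We say that $\varphi$ is *supported at* $y$ if $y$ belongs to some reply set. When $Y$ is convex with nonempty interior, $\varphi$ is concave if and only if it is supported at every interior point. If $\varphi$ is supported at a convex combination $y=\sum_j\lambda_jy_j$ of points of $Y$, then averaging gives

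$$\varphi(y)\ge\sum_j\lambda_j\varphi(y_j).\tag{2.1}$$

Besides Kakutani's fixed point theorem and standard subdifferential calculus, we use the following result on singular points of convex sets, stated here for epigraphs.

**Theorem 2.1.** ([1]; see also [20, Section 2.2]) *Let $\psi:\mathbb R^s\to\mathbb R\cup\{+\infty\}$ be a lower semicontinuous convex function whose domain has nonempty interior, and let $1\le j\le s$. Then $\{z:\dim\partial\psi(z)\ge j\}$ has Hausdorff dimension at most $s-j$.*

Call a closed subset $S$ of a Banach space $E$ *$k$-thin* if the maps with values in $E\setminus S$ are dense in $C(I^k,E)$. The next lemma is a selection result of the type proved by Michael [17] and Uspenskij [22]. We give a direct proof.

**Lemma 2.1.** *Let $k\ge1$ and let $\Sigma\subseteq I^k\times E$ be closed, with every section $\Sigma_p=\{v:(p,v)\in\Sigma\}$ $k$-thin. Then the maps $c$ satisfying $c(p)\notin\Sigma_p$ for all $p$ are dense in $C(I^k,E)$.*

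*Proof.* Let $k=1$. After translating the sections by the map to be approximated, it suffices to find such a $c$ with values in a given open ball $O$ about $0$.

Each set $O\setminus\Sigma_p$ is open and nonempty. It is also path connected: approximate the segment between two of its points by a path missing $\Sigma_p$, and attach short segments at the ends.

Since $\Sigma$ is closed, a compact set that misses $\Sigma_p$ also misses $\Sigma_{p'}$ for $p'$ near $p$. Hence there are $0=p_0<\dots<p_r=1$ and $v_1,\dots,v_r\in O$ with $v_j\notin\Sigma_p$ for $p\in[p_{j-1},p_j]$. For $1\le j<r$, join $v_j$ to $v_{j+1}$ by a path in $O\setminus\Sigma_{p_j}$. For small $\eta>0$, this path misses $\Sigma_p$ for all $p\in[p_j,p_j+\eta]$. Let $c$ traverse these paths on these intervals and take the constant values $v_j$ elsewhere.

Now let $k>1$, and assume the lemma for $k-1$ in all Banach spaces. Write $p=(t,q)\in I\times I^{k-1}$ and put

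$$\Sigma'=\{(t,\gamma)\in I\times C(I^{k-1},E):\gamma(q)\in\Sigma_{(t,q)}\text{ for some }q\}.$$

This set is closed. By the case $k=1$, it suffices to show that each $\Sigma'_t$ is $1$-thin. Fix $t$ and consider the closed set

$$\Sigma''=\{(q,\beta)\in I^{k-1}\times C(I,E):\beta(s)\in\Sigma_{(t,q)}\text{ for some }s\}.$$

Each $\Sigma''_q$ is $(k-1)$-thin, because $\Sigma_{(t,q)}$ is $k$-thin. By induction, the maps $\gamma\in C(I\times I^{k-1},E)$ with $\gamma(s,q)\notin\Sigma_{(t,q)}$ for all $(s,q)$ are dense. This says that $\Sigma'_t$ is $1$-thin. □

Bernard and Contreras [5] showed that, in a $k$-dimensional convex family of Lagrangians, a generic perturbation makes every set of minimizing measures at most $k$-dimensional. Bernard [4] related this to singular sets of convex functions. We adapt their idea to families that are merely continuous, by letting the perturbation depend on the parameter.

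**Proposition 2.1.** *Let $k\ge1$, let $P\subseteq\mathbb R^k$ and $Y\subseteq\mathbb R^m$ be compact, and let $g:P\times Y\to\mathbb R$ be continuous. For every $\varepsilon>0$ there is a continuous $c:P\to\mathbb R^m$ such that*

$$\|c(p)\|\le\varepsilon\quad\text{and}\quad\dim R(g(p,\cdot),c(p))\le k\qquad\text{for all }p\in P.$$

*Proof.* We may assume that $m>k$ and $P\subseteq I^k$. For $j\ge1$, let $\Sigma^j$ consist of the pairs $(p,c)\in P\times\mathbb R^m$ such that $R(g(p,\cdot),c)$ contains the vertices of a $(k+1)$-simplex of volume at least $1/j$. This set is closed, since $g$ is continuous and $Y$ is compact.

The convex function $c\mapsto\max_{y\in Y}\{g(p,y)+c^Ty\}$ has subdifferential $\operatorname{co}R(g(p,\cdot),c)$. By Theorem 2.1, each section $S=\Sigma^j_p$ has Hausdorff dimension at most $m-k-1$.

If $\gamma:I^k\to\mathbb R^m$ is Lipschitz, then $S-\gamma(I^k)$ is a Lipschitz image of $S\times I^k$, so it has Hausdorff dimension at most $m-1$. There are therefore arbitrarily small vectors $v$ for which $\gamma+v$ misses $S$. Lipschitz maps are dense, so $S$ is $k$-thin.

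By Lemma 2.1, the maps whose graphs miss $\Sigma^j$ are dense in $C(I^k,\mathbb R^m)$. They also form an open set. By Baire's theorem, some map of norm at most $\varepsilon$ has a graph that misses every $\Sigma^j$. □

Consider now a game with $N\ge2$ players. Player $i$ chooses $z_i$ in a compact set $Z_i\subseteq\mathbb R^{d_i}$ and maximizes a continuous payoff $u_i$ on $Z=\prod_iZ_i$. We assume that $\dim Z_i=d_i\ge1$; this amounts to working in affine hulls and discarding players who have no choice. An *equilibrium* is a pure Nash equilibrium. We single out the last player and write

$$z=(x,y),\quad X=\prod_{i<N}Z_i,\quad Y=Z_N,\quad k=\sum_{i<N}d_i,\quad m=d_N.$$

**Condition (C)** consists of three requirements.

* **(C1)** $X$ is convex.
* **(C2)** For every $x\in\operatorname{int}X$, the function $u_N(x,\cdot)$ is $k$-concave.
* **(C3)** If $x\in\operatorname{int}X$ and $y$ lies in a reply set of $u_N(x,\cdot)$ of dimension at most $k$, then $u_i(\cdot,x_{-i},y)$ is supported at $x_i$ for each $i<N$.

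Given (C1), requirement (C3) holds whenever the first $N-1$ payoffs are concave in the players' own variables.

**Theorem 2.2. (Equilibrium Theorem)** *Suppose that* (C) *holds. Then, for all continuous maps $b_i:\prod_{j\ne i}Z_j\to\mathbb R^{d_i}$, the game with payoffs $u_i(z)+z_i^Tb_i(z_{-i})$ has an equilibrium.*

*Proof.* The added terms do not change any family of reply sets, so they preserve (C). We may therefore take $b_i=0$.

For $i<N$, extend $u_i$ continuously to $X\times\operatorname{co}Y$ by Tietze's theorem, and fix $z_i^0\in\operatorname{int}Z_i$. For $0<\varepsilon<1$ put

$$Z_i^\varepsilon=(1-\varepsilon)Z_i+\varepsilon z_i^0,\qquad X^\varepsilon=\prod_{i<N}Z_i^\varepsilon\subseteq\operatorname{int}X.$$

Apply Proposition 2.1 to $u_N$ on $X^\varepsilon\times Y$, obtaining a map $c$. On $X^\varepsilon\times\operatorname{co}Y$ define

$$\Phi(x,y)=\prod_{i<N}\operatorname{co}\Big(\operatorname*{argmax}_{Z_i^\varepsilon}u_i(\cdot,x_{-i},y)\Big)\times R(u_N(x,\cdot),c(x)).$$

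The last factor has dimension at most $k$, so it is convex by (C2). Thus $\Phi$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(x^\varepsilon,y^\varepsilon)$.

The point $y^\varepsilon$ lies in $Y$ and maximizes $u_N(x^\varepsilon,y)+c(x^\varepsilon)^Ty$ there. By (C3) and (2.1), each $x_i^\varepsilon$ maximizes $u_i(\cdot,x^\varepsilon_{-i},y^\varepsilon)$ on $Z_i^\varepsilon$. Since $\|c(x^\varepsilon)\|\le\varepsilon$, every limit point of $(x^\varepsilon,y^\varepsilon)$ as $\varepsilon\to0$ is an equilibrium. □

When the players interact through few parameters, the same argument allows all the payoffs to be nonconcave.

**Corollary 2.1.** *Suppose that $u_i(z)=g_i(\sigma_i(z_{-i}),z_i)$ for every $i$, where $\sigma_i$ is a continuous map into $I^{k_i}$, $k_i\ge1$, and $g_i$ is continuous on $I^{k_i}\times Z_i$. If $g_i(p,\cdot)$ is $k_i$-concave for all $i$ and $p$, then the game has an equilibrium.*

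*Proof.* Extend $\sigma_i$ to a continuous map $\prod_{j\ne i}\operatorname{co}Z_j\to I^{k_i}$. Let $c_i$ be given by Proposition 2.1 for $g_i$ and $\varepsilon$. Kakutani's theorem applies on $\operatorname{co}Z$ to

$$z\mapsto\prod_iR(g_i(p_i,\cdot),c_i(p_i)),\qquad p_i=\sigma_i(z_{-i}).$$

The fixed points lie in $Z$, and their limit points as $\varepsilon\to0$ are equilibria. □

**Example 2.1.** Let $N=2$, let $X$ be convex and let $u_1$ be concave in $x$. Let $Y=\{y\in\mathbb R^m:\|y\|\le2\}$ and

$$u_2(x,y)=-(\|y-g(x)\|^2-1)^2,$$

where $g$ is any continuous map from $X$ into the unit ball.

Compare $u_2(x,\cdot)$ with its concave majorant $-\big(\max\{\|y-g(x)\|^2-1,0\}\big)^2$. The two agree outside the open unit ball about $g(x)$. For $c\neq0$, the reply set of the majorant misses that ball, so it equals $R(u_2(x,\cdot),c)$, which is therefore convex. For $c=0$ the reply set of $u_2(x,\cdot)$ is a sphere, of affine dimension $m$.

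Hence, if $m>k$, every perturbation in Theorem 2.2 has an equilibrium. Yet $u_2(x,\cdot)$ is not quasiconcave, and its set of maximizers is not contractible.

We next show that nothing in (C) can be given up.

**Theorem 2.3. (Characterization)** *Number the players so that $d_N=\max_id_i$. The following statements are equivalent:*

(1) *For all vectors $a_i$ and matrices $M_{ij}$, the game with payoffs*
$$u_i(z)+z_i^T\Big(a_i+\sum_{j\ne i}M_{ij}z_j\Big)$$
*has an equilibrium.*

(2) *Condition* (C) *holds.*

(3) *For all continuous maps $b_i$, the game with payoffs $u_i(z)+z_i^Tb_i(z_{-i})$ has an equilibrium.*

*If $m\le k$, they are also equivalent to:*

(4) *Every $Z_i$ is convex and every $u_i$ is concave in $z_i$.*

*If $N=2$, it suffices in* (1) *to take $M_{21}=-M_{12}^T$.*

*Proof.* Theorem 2.2 gives (2) ⇒ (3), while (3) ⇒ (1) and (4) ⇒ (2) are immediate. It remains to show that (1) implies (2) when $m>k$, and (4) when $m\le k$.

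Assume (1). Fix $z^*\in\operatorname{co}Z$ and $a=(a_1,\dots,a_N)$. Let $J$ be a square matrix of order $k+m$ whose diagonal blocks, one for each player, vanish. The game with payoffs $u_i(z)+z_i^T(a+J(z-z^*))_i$ has an equilibrium $z$. With $\xi=J(z-z^*)$, this means that

$$z_i\in R(u_i(\cdot,z_{-i}),a_i+\xi_i),\qquad i=1,\dots,N.\tag{2.2}$$

The payoffs are bounded, so there is a constant $C$, independent of $J$, such that

$$\xi_i^T(w_i-z_i)\le C\quad\text{and}\quad\xi^T(w-z)\le NC\qquad\text{for all }w\in\operatorname{co}Z.\tag{2.3}$$

Indeed, these inequalities follow from (2.2) for $w\in Z$, and they are affine in $w$.

**[(1) ⇒ (2) when $m>k$.]** Let $z^*=(x^*,y^*)$ with $x^*\in\operatorname{int}\operatorname{co}X$. Suppose that $L:\mathbb R^m\to\mathbb R^k$ is linear and

$$0\in\operatorname{int}L(\operatorname{co}Y-y^*).\tag{2.4}$$

For $t>0$ take

$$J=t\begin{pmatrix}0&-L\\L^T&0\end{pmatrix},$$

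and let $(x^t,y^t)$ be an equilibrium. Put $p^t=t(x^t-x^*)$ and $q^t=tL(y^t-y^*)$, so that $\xi=(-q^t,L^Tp^t)$. Since $J$ is skew-symmetric, $\xi^T(z-z^*)=0$. Hence (2.3) gives

$$-(q^t)^T(x-x^*)+(p^t)^TL(y-y^*)\le NC\qquad\text{for all }(x,y)\in\operatorname{co}Z.$$

The pairs $(x-x^*,L(y-y^*))$ fill a neighbourhood of the origin. So $p^t$ and $q^t$ are bounded, and along a sequence $t\to\infty$ we have

$$x^t\to x^*,\qquad p^t\to p,\qquad q^t\to q,\qquad y^t\to\hat y\in Y,\qquad L\hat y=Ly^*.\tag{2.5}$$

First take $y^*\in\operatorname{int}\operatorname{co}Y$ and any surjective $L$. Then (2.4) holds, and (2.5) gives $x^*\in X$. Thus the closed set $X$ contains $\operatorname{int}\operatorname{co}X$, which proves (C1).

Next let $R=R(u_N(x^*,\cdot),c)$ have dimension at most $k$, and let $y^*\in\operatorname{co}R$. Put $V=\operatorname{aff}R-y^*$. Since $m>k$, there is a point $y^0\in\operatorname{int}\operatorname{co}Y$ outside $\operatorname{aff}R$. Choose a subspace of dimension $m-k$ that contains $y^0-y^*$ and meets $V$ only at $0$. Let $L:\mathbb R^m\to\mathbb R^k$ have this subspace as its kernel. Then $L$ is surjective and $L(y^0-y^*)=0$, so (2.4) holds.

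Take $a=(0,c)$. Passing to the limit in (2.2) gives

$$\hat y\in R(u_N(x^*,\cdot),c+L^Tp),\qquad x_i^*\in R(u_i(\cdot,x^*_{-i},\hat y),-q_i)\quad(i<N).\tag{2.6}$$

Let $\mu$ be the maximum of $u_N(x^*,y)+c^Ty$ on $Y$. Write $y^*$ as a convex combination of points of $R$, compare $\hat y$ with each of them using (2.6), and average. We obtain

$$u_N(x^*,\hat y)+c^T\hat y+p^TL\hat y\ge\mu+p^TLy^*.$$

Since $L\hat y=Ly^*$, it follows that $\hat y\in R$. Then $\hat y-y^*\in V\cap\ker L$, so $\hat y=y^*$. As $y^*\in\operatorname{co}R$ was arbitrary, $R$ is convex. This proves (C2), and the second part of (2.6) proves (C3).

**[(1) ⇒ (4) when $m\le k$.]** Let $z^*\in\operatorname{int}\operatorname{co}Z$, $a=0$ and $D=k+m$. Every $d_i$ is at most $D/2$. We construct matrices $J$, depending on $t$, whose equilibria $z^t$ tend to $z^*$. Write $W=\operatorname{co}Z-z^*$ and $h^t=z^t-z^*$.

Suppose that $D$ is even. List the coordinates player by player. Coordinates $s$ and $s+D/2$ then belong to different players. So the matrix

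$$K=\begin{pmatrix}0&-\mathrm{Id}_{D/2}\\\mathrm{Id}_{D/2}&0\end{pmatrix}$$

has a zero diagonal block for each player. For $J=tK$, (2.3) gives $t(Kh^t)^Tw\le NC$ for all $w\in W$. Hence $h^t\to0$.

Suppose that $D$ is odd. Then every $d_i\le(D-1)/2$, so $N\ge3$, and at most three players attain this bound. Set aside one coordinate from each of three players of largest dimension. No player owns more than half of the remaining $D-3$ coordinates. Define $K$ on those coordinates as before, and as zero on the three set aside. Let $G$ act on these three by

$$(\alpha_1,\alpha_2,\alpha_3)\mapsto-(\alpha_2,\alpha_3,\alpha_1),$$

and as zero on the others. For $J=t^2K+tG$, (2.3) becomes

$$t^2(Kh^t)^Tw+t(Gh^t)^T(w-h^t)\le NC\qquad\text{for all }w\in W.$$

Let $h\in W$ be a limit point of $h^t$ as $t\to\infty$. Division by $t^2$ shows that $Kh=0$. For $w\in W\cap\ker K$ the first term vanishes, and division by $t$ gives $(Gh)^T(w-h)\le0$.

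The set $W\cap\ker K$ is a product of three intervals, each with $0$ in its interior. Write $h=(\alpha_1,\alpha_2,\alpha_3)$ in these coordinates, with indices modulo $3$. The last inequality shows that, if $\alpha_{s+1}\ne0$, then $\alpha_s$ is the endpoint of its interval having the opposite sign. Signs cannot alternate around a cycle of length three. Hence $h=0$, and again $h^t\to0$.

In both cases $z^*=\lim z^t\in Z$. So $Z$ contains $\operatorname{int}\operatorname{co}Z$ and is convex. Since $z_i^t$ tends to an interior point, the first inequality in (2.3) keeps $\xi_i$ bounded as $t\to\infty$. Passing to a limit in (2.2), we find that $u_i(\cdot,z^*_{-i})$ is supported at $z_i^*$. This holds at every interior point $z^*$, and (4) follows by continuity.

Finally, when $N=2$, either $m>k$ or $D=2k$ is even, so only skew-symmetric matrices $J$ were used. □

**Remark 2.1.** By the last assertion, Theorem 2.3 characterizes the continuous functions $f$ on a product of two finite-dimensional compact sets for which every $f+b$ has a saddle point. It also shows that Example 2.1 is sharp: for $m=k$, some perturbation in (1) has no equilibrium.

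The inequality $m\le k$ is the one that governs the existence of finite games with a prescribed unique, completely mixed equilibrium [16]. The matrix $G$ is a form of Jordan's three-person matching pennies game [15].

For zero-sum games that are convex in the minimizing variable, the condition can be read as hidden convexity of a single optimization problem.

**Theorem 2.4. (Minimax Theorem)** *Let $A\subseteq\mathbb R^n$ be compact and convex with $d=\dim A\ge1$, and let $B\subseteq\mathbb R^m$ be compact. Let $f:A\times B\to\mathbb R$ be continuous and convex in $x$. The following statements are equivalent:*

(1) *$\min_A\max_B(f+b)=\max_B\min_A(f+b)$ for every $b$ of the form* (1.2).

(2) *For every $x\in A$, the function $f(x,\cdot)$ is $d$-concave.*

(3) *For all $x\in A$, $c\in\mathbb R^m$ and $L\in\mathbb R^{d\times m}$, the set*
$$\{(Ly,\tau):y\in B,\ \tau\le f(x,y)+c^Ty\}$$
*is convex.*

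*Proof.* We identify $\operatorname{aff}A$ with $\mathbb R^d$.

[(2) ⇒ (1)] This is trivial if $B$ is a point. Otherwise apply Theorem 2.2 in $\operatorname{aff}A\times\operatorname{aff}B$, with $u_2=f=-u_1$, to obtain a saddle point of $f+b$.

[(1) ⇒ (3)] Let $x^*\in\operatorname{int}A$, and let $\bar y=\sum_j\lambda_jy_j$ be a convex combination of points of $B$. Choose subgradients $s_j$ of $f(\cdot,y_j)$ at $x^*$. Put $\bar s=\sum_j\lambda_js_j$, $\bar\tau=\sum_j\lambda_j(f(x^*,y_j)+c^Ty_j)$ and

$$F_t(x,y)=f(x,y)+c^Ty+(x-x^*)^T\big(tL(y-\bar y)-\bar s\big).$$

Then $\sum_j\lambda_jF_t(x,y_j)\ge\bar\tau$ for all $x\in A$. By (1), there is $y^t\in B$ with $F_t(x,y^t)\ge\bar\tau$ for all $x\in A$. Since $x^*$ is interior, $tL(y^t-\bar y)$ is bounded. So any limit point $\hat y$ of $y^t$ as $t\to\infty$ satisfies

$$L\hat y=L\bar y,\qquad f(x^*,\hat y)+c^T\hat y\ge\bar\tau.$$

By compactness and continuity, such a $\hat y$ also exists when $x^*$ is a boundary point. This proves (3).

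[(3) ⇒ (2)] Let $R=R(f(x,\cdot),c)$ have dimension at most $d$, and choose $L$ injective on $\operatorname{aff}R$. For $\bar y\in\operatorname{co}R$, statement (3) gives $y\in R$ with $Ly=L\bar y$. Hence $\bar y=y\in R$. □

## 3 Classes of Uncertainty Sets with the Robust Minimax Property

Throughout this section, $A\subseteq\mathbb R^n$ is compact and convex with $d=\dim A\ge1$, and $B\subseteq\mathbb R^m$ and $\mathcal U\subseteq\mathbb R^{n\times m}$ are compact. We say that $\mathcal U$ has the *robust minimax property* on $A\times B$ if (1.1) holds for every nominal payoff (1.2).

### 3.1 Arbitrary Bounded Uncertainty

We begin with no convexity assumption on $B$ or $\mathcal U$. The nominal payoff does not act on the variable $\Delta$, so this case needs its own argument.

Let $T$ be the subspace parallel to $\operatorname{aff}A$, and let $\Pi$ be the orthogonal projection onto $T$. For $x\in A$ put

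$$N_A(x)=\{\nu\in T:\nu^T(x'-x)\le0\text{ for all }x'\in A\}.$$

Call $(y,\Delta)$ *active* at $(x,c)$ if it maximizes $x^T\Delta y+c^Ty$ on $B\times\mathcal U$, and define

$$\Gamma(x,c)=\{(\Pi\Delta y+\nu,\,y):(y,\Delta)\text{ is active at }(x,c),\ \nu\in N_A(x)\}.$$

**Theorem 3.1. (Robust Minimax Characterization I)** *The set $\mathcal U$ has the robust minimax property if and only if every set $\Gamma(x,c)$, with $x\in A$ and $c\in\mathbb R^m$, of dimension at most $d$ is convex.*

*Proof.* [Sufficiency] On $\operatorname{aff}A\times\mathbb R^m$, define

$$\psi(x,c)=\max_{(y,\Delta)\in B\times\mathcal U}\{x^T\Delta y+c^Ty\}$$

for $x\in A$, and $\psi(x,c)=+\infty$ otherwise. The subdifferential rules for maxima and sums give $\partial\psi(x,c)=\operatorname{co}\Gamma(x,c)$.

Fix $M$ and $a$, and put $\psi_1(x,c)=\psi(x,c+M^Tx)+a^Tx$. Then $\partial\psi_1(x,c)$ is the image of $\operatorname{co}\Gamma(x,c+M^Tx)$ under the affine bijection

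$$(s,y)\mapsto(s+\Pi(My+a),\,y).$$

By Theorem 2.1, the set where $\dim\partial\psi_1\ge d+1$ has Hausdorff dimension at most $m-1$. So does its projection onto the $c$-space. Thus, for $c$ in a dense subset of $\mathbb R^m$, all the sets $\Gamma(x,c+M^Tx)$, $x\in A$, have dimension at most $d$ and are convex.

Fix such a $c$, and let $x$ minimize $\psi_1(\cdot,c)$. Let $y$ be a subgradient at $c$ of the finite convex function $\min_{x'}\psi_1(x',\cdot)$. Then $(0,y)\in\partial\psi_1(x,c)$. Since $\Gamma(x,c+M^Tx)$ is convex, there is $\Delta$ such that $(y,\Delta)$ is active at $(x,c+M^Tx)$ and

$$-\Pi\big((M+\Delta)y+a\big)\in N_A(x).$$

So $(x,(y,\Delta))$ is a saddle point, and (1.1) holds. Both sides of (1.1) are continuous in $c$, so it holds for every $c$.

[Necessity] Let $\Gamma=\Gamma(x^*,c)$ have dimension $e\le d$. We first find a linear map $L:\mathbb R^m\to T$ such that $(s,y)\mapsto s+Ly$ is injective on $\operatorname{aff}\Gamma$.

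Take a basis $(s_j,v_j)$, $1\le j\le e$, of the subspace parallel to $\operatorname{aff}\Gamma$, whose first $r$ members span its intersection with $T\times\{0\}$. Then $v_{r+1},\dots,v_e$ are linearly independent. Extend $s_1,\dots,s_r$ to an independent family $s_1,\dots,s_r,t_{r+1},\dots,t_e$ in $T$. Any $L$ with $Lv_j=t_j-s_j$ for $j>r$ will do.

Let $(s^*,y^*)=\sum_j\lambda_j(\Pi\Delta_jy_j+\nu_j,y_j)$ be a convex combination of points of $\Gamma$. Consider

$$F(x,y,\Delta)=x^T\Delta y+c^Ty+(x-x^*)^T\big(L(y-y^*)-s^*\big),$$

and let $\mu=\max_{B\times\mathcal U}F(x^*,\cdot,\cdot)$. For every $x\in A$,

$$\sum_j\lambda_jF(x,y_j,\Delta_j)=\mu-(x-x^*)^T\sum_j\lambda_j\nu_j\ge\mu.$$

By (1.1), some $(y,\Delta)$ satisfies $F(x,y,\Delta)\ge\mu$ for all $x\in A$. This pair is active at $(x^*,c)$, and $x^*$ minimizes $F(\cdot,y,\Delta)$ on $A$. Hence

$$\nu:=s^*-\Pi\Delta y-L(y-y^*)\in N_A(x^*).$$

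The points $(\Pi\Delta y+\nu,y)\in\Gamma$ and $(s^*,y^*)$ have the same image under the injective map above. Therefore $(s^*,y^*)\in\Gamma$. □

### 3.2 Convex Uncertainty

Let $h(x,y)=\max_{\Delta\in\mathcal U}x^T\Delta y$. A matrix attaining this maximum is called *worst* at $(x,y)$.

**Theorem 3.2. (Robust Minimax Characterization II)** *Suppose that $B$ is convex and that $\mathcal Uy=\{\Delta y:\Delta\in\mathcal U\}$ is convex for every $y\in B$. Then $\mathcal U$ has the robust minimax property if and only if $h(x,\cdot)$ is $d$-concave for every $x\in A$.*

*In that case, every reply set $R$ of $h(x,\cdot)$ of dimension at most $d$ is a face of $B$, and a single matrix is worst at $(x,y)$ for all $y\in R$.*

*Proof.* For fixed $y$, the classical minimax theorem on $A\times\mathcal Uy$ allows us to exchange $\max_\Delta$ and $\min_x$. So (1.1) is the minimax equality for $h+b$, and Theorem 2.4 gives the equivalence.

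Let $R=R(h(x,\cdot),c)$ be convex. Since $h(x,\cdot)$ is convex, a segment of $B$ whose relative interior meets $R$ lies in $R$. Thus $R$ is a face.

Let $\Delta$ be worst at a relative interior point of $R$. On $R$, the affine function $x^T\Delta y+c^Ty$ is bounded above by the constant value of $h(x,y)+c^Ty$, with equality at that point. Equality therefore holds throughout $R$. □

For the simplices $S^n\subseteq\mathbb R^n$ and $S^m\subseteq\mathbb R^m$, every nominal payoff has the form $x^TMy$. We write $e_j$ for the unit vectors.

**Corollary 3.1. (Matrix Games)** *Let $n\ge2$, and let $\mathcal Uy$ be convex for each $y\in S^m$. Then $\mathcal U$ has the robust minimax property on $S^n\times S^m$ if and only if, for every $x\in S^n$ and every set $J$ of at most $n$ columns, a single matrix is worst at $(x,e_j)$ for all $j\in J$.*

*Proof.* For necessity, let $J\ne\emptyset$. Take $c_j=-h(x,e_j)$ for $j\in J$ and $c_j=-h(x,e_j)-1$ otherwise. The reply set contains each $e_j$, $j\in J$, and lies in their convex hull. Its dimension is at most $n-1=d$, so Theorem 3.2 applies.

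Conversely, let $R$ be a reply set of dimension at most $n-1$, and put $J=\{j:e_j\in R\}$. Then $|J|\le n$, and convexity of $h(x,\cdot)$ gives $R\subseteq\operatorname{co}\{e_j:j\in J\}$. A common worst matrix for these columns gives the reverse inclusion. So $R$ is convex. □

The matrix 1-norm, rank-1 and column-wise sets of [13] satisfy this condition for all $m$ columns at once. A related simultaneous solvability property for robust Markov decision processes appears in [12].

### 3.3 Spectral and Frobenius Norm Uncertainty

For these norms and a centred ellipsoid, the property depends only on the multiplicity of the longest axis.

**Theorem 3.3. (Robust Minimax Characterization III)** *Let $\mathcal U$ be the ball of radius $\rho>0$ about $0$ in the spectral or the Frobenius norm. Let $B=\{y:y^TQy\le1\}$, where $Q$ is symmetric positive definite. Then $\mathcal U$ has the robust minimax property if and only if the smallest eigenvalue of $Q$ has multiplicity greater than $d$.*

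*Proof.* For both norms, $h(x,y)=\rho\|x\|\|y\|$. This is concave in $y$ when $x=0$. Since $d\ge1$, the set $A$ contains nonzero points. Fix any one of them and put $\theta=\rho\|x\|$.

After rescaling $y$, the smallest eigenvalue of $Q$ is $1$. Let $E$ be its eigenspace. The function $\theta\|y\|+c^Ty$ is convex and nonconstant, so its maximizers lie on the boundary of $B$. Write a boundary point as $y=v+w$ with $v\in E$ and $w\in E^\perp$, so that $\|v\|^2=1-w^TQw$. Maximizing over $v$ leaves

$$\theta\sqrt{1-w^T(Q-\mathrm{Id})w}+\|c_E\|\sqrt{1-w^TQw}+c^Tw,$$

where $c_E$ is the projection of $c$ onto $E$. This function is strictly concave on $\{w\in E^\perp:w^TQw\le1\}$, so it has a unique maximizer $w$.

Every reply set is therefore a point or a sphere with affine hull $w+E$. For $c=0$ it is the unit sphere of $E$, which is not convex. Thus $h(x,\cdot)$ is $d$-concave exactly when $\dim E>d$, and Theorem 3.2 completes the proof. □

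### 3.4 Convex Uncertainty in Semidefinite Games

Finally, identify $\mathbb R^m$ with the real symmetric $q\times q$ matrices under the trace inner product, and let

$$B=\{y\succeq0:\operatorname{tr}y=1\},\qquad\mathcal K(x)=\{\Delta^Tx:\Delta\in\mathcal U\}.$$

Thus $\mathcal K(x)$ is a set of symmetric matrices. The integer $r$ below is the rank bound of Barvinok [2] and Pataki [19], which turns out to be the exact threshold.

**Theorem 3.4. (Robust Minimax Characterization IV)** *Let $\mathcal U$ be convex and let $d,q\ge2$. Let $r$ be the largest integer with $r\le q$ and $r(r+1)/2\le d+1$. Then $\mathcal U$ has the robust minimax property if and only if, for every $x\in A$, there is a symmetric matrix $H$ such that*

(i) *$H\succeq K$ for all $K\in\mathcal K(x)$;*

(ii) *for every $r$-dimensional subspace $V\subseteq\mathbb R^q$, some $K\in\mathcal K(x)$ satisfies $Kv=Hv$ for all $v\in V$.*

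*Proof.* Fix $x$ and write $\varphi=h(x,\cdot)$. For a subspace $V$ of dimension $s\ge1$, let $B_V$ be the face of $B$ consisting of the matrices with range in $V$. It has dimension $s(s+1)/2-1$, which is at most $d$ exactly when $s\le r$.

Suppose that (i) and (ii) hold. Then $\varphi(y)\le\operatorname{tr}(Hy)$ on $B$, with equality when $y$ has rank at most $r$. Given a symmetric matrix $c$, let $V$ be the top eigenspace of $H+c$. The set $R(\varphi,c)$ lies in $B_V$ and contains all rank-one elements of $B_V$, so the two sets have the same dimension. If this dimension is at most $d$, then $\dim V\le r$ and $R(\varphi,c)=B_V$. So $\varphi$ is $d$-concave, and Theorem 3.2 applies.

Conversely, suppose that the property holds. Let $1\le\dim V\le r$, let $P$ be the orthogonal projection onto $V^\perp$, and choose a linear map $L:\mathbb R^m\to\mathbb R^d$ that is injective on $\operatorname{aff}B_V$. Let $\bar y=\sum_j\lambda_jy_j$ be a convex combination in $B_V$. By Theorem 2.4(3), applied to $h$ with $c=-tP$, there is $y^t\in B$ with

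$$Ly^t=L\bar y,\qquad\varphi(y^t)-t\operatorname{tr}(Py^t)\ge\sum_j\lambda_j\varphi(y_j).$$

Every limit point of $y^t$ as $t\to\infty$ lies in $B_V$ and hence equals $\bar y$. It follows that $\varphi(\bar y)\ge\sum_j\lambda_j\varphi(y_j)$. Since $\varphi$ is convex, it is affine on $B_V$.

Because $r\ge2$, the continuous function $\omega(v)=\max_{K\in\mathcal K(x)}v^TKv$ is therefore a quadratic form on every two-dimensional subspace. It satisfies the parallelogram law, so polarization gives a symmetric matrix $H$ with $\omega(v)=v^THv$ for all $v$. This proves (i).

Let $\dim V=r$, and let $K\in\mathcal K(x)$ attain $\varphi$ at a relative interior point of $B_V$. As $\varphi$ is affine on $B_V$, the matrix $K$ attains it throughout $B_V$. So $v^T(H-K)v=0$ for all $v\in V$. Together with $H-K\succeq0$, this gives (ii). □
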